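# Reconstructing a Hamiltonian Cycle from Unreliable Queries: Error-Tolerant DNA Physical Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Grebinski and Kucherov modeled genome mapping by multiplex PCR as the search for a hidden Hamiltonian cycle on $n$ vertices, where a query asks whether a set of vertices contains an edge. We study this problem when an adversary may falsify $e$ answers. Queries are adaptive and of unrestricted size.

We show that $\Theta(n\log n+e)$ queries are necessary and sufficient. If a fixed fraction $0<\tau\le0.07$ of the answers may be wrong, the optimum is $(1+o(1))\,n\log n/(1-h(\tau))$, where $h$ is the binary entropy. This matches the lower bound for arbitrary yes/no questions. For each $n\ge9$ we also determine the limiting cost of one lie as $e\to\infty$. It is given by a fractional covering number and lies between $4$ and $4.12$ for large $n$.

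If primers are used individually, the hidden graph is a perfect matching. Berlekamp's bound for the Rényi–Ulam game is then attained asymptotically for every fixed $0<\tau<1/3$. The strategies giving the sharp constants take exponential time. The bound $O(n\log n+e)$ for cycles is also achieved in polynomial time.

**Keywords:** genome physical mapping, combinatorial group testing, searching with lies, asymptotic complexity.

## 1 Introduction

### 1.1 Biological Motivation

The multiplex PCR method [18] determines the order of $n$ contigs on a circular genome. A reaction receives a set of primers, each marking one end of a contig. It gives a product when two of these primers face each other across a gap. Grebinski and Kucherov [13] formalized the method and proved that $\Theta(n\log n)$ yes/no reactions are necessary and sufficient. They assumed that every outcome is correct, and in their conclusion they named experimental errors as a feature still to be modeled.

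Suppose that up to $e$ outcomes are wrong, in either direction and at the worst possible moments. One might expect that each of the $n$ adjacencies must now be confirmed about $e$ times. This is what happens when an order is found by comparisons, where $\Omega(n\log n+ne)$ questions are needed [15]. We will see that it also happens for a linear genome with unknown ends.

A circular genome behaves differently. Every contig has exactly two neighbors, so a wrong map always omits a true adjacency. One large reaction, chosen to be negative if the current map is right, can therefore test all parts of the map at once. In this paper we determine how much protection against errors this provides.

### 1.2 Mathematical Formulation

We identify a graph with its set of edges. A set $S$ of vertices *hits* a graph $H$ if it contains both ends of some edge of $H$. Otherwise $S$ is *$H$-independent*.

> A graph $H$ is chosen from a known family $\mathcal F$. A query presents a set $S$ and asks whether $S$ hits $H$. Each query may depend on the earlier answers. At most $e$ answers are wrong, and $e$ is known. Determine $H$ with certainty.

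Let $Q(\mathcal F,e)$ be the least number of queries that suffices in the worst case. Let $q(\mathcal F,\tau)$ be the least $q$ with $Q(\mathcal F,\lfloor\tau q\rfloor)\le q$. This is the number of queries needed when a fraction $\tau$ of them may be answered wrongly. We consider two models.

**Paired-primer model.** The two primers of a contig are always used together. The family is the set $\mathcal H_n$ of all Hamiltonian cycles of $K_n$. This is the multi-vertex model of [13].

**Individual-primer model.** The vertices are the $2n$ primers, and the gaps form a perfect matching on them, as in [1, 3]. The family $\mathcal M_n$ consists of the $2^{n-1}(n-1)!$ perfect matchings that join the contigs into a single circle.

Both families have $2^{(1+o(1))n\log n}$ members. Here $\log$ is binary and $\ln$ is natural.

If arbitrary yes/no questions are allowed, the problem becomes the Rényi–Ulam game. Put $h(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$, $\tau_B=(3-\sqrt5)/4$, and

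$$R(\tau)=\begin{cases}1-h(\tau)&\text{if }0<\tau\le\tau_B,\\[2pt] (1-3\tau)\log\frac{1+\sqrt5}{2}&\text{if }\tau_B\le\tau<1/3.\end{cases}$$

**Theorem 1 (Berlekamp [4]; see also [19])** *Fix $0<\tau<1/3$. If $q$ arbitrary yes/no questions identify one of $N$ objects despite $\lfloor\tau q\rfloor$ lies, then $q\ge(1-o(1))\log N/R(\tau)$ as $N\to\infty$. Moreover, for $N\ge3$ at least $3e$ questions are needed against $e$ lies.*

With arbitrary questions the rate $R(\tau)$ is attainable [4, 20]. We ask how much is lost when every question must be a PCR reaction.

### 1.3 Summary of the Results

The main bounds are collected in Figure 1. The last column is $\lim_{e\to\infty}Q/e$ for fixed $n\ge9$. The number $g_n$ is the value of a linear program defined in Section 3.

| Model | $e$ lies | fixed fraction $\tau$ of lies | cost of one lie |
|---|---|---|---|
| paired primers | $\Theta(n\log n+e)$ | $(1+o(1))\frac{n\log n}{1-h(\tau)}$ for $0<\tau\le0.07$ | $1+\frac1{2g_n}$, in $[4,\,4.12]$ for large $n$ |
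| individual primers | $\Theta(n\log n+e)$ | $(1+o(1))\frac{n\log n}{R(\tau)}$ for $0<\tau<1/3$ | $3$ |

Figure 1: Main bounds

With individual primers, PCR is thus asymptotically as good as arbitrary questions at every error rate below $1/3$. With paired primers the same holds for small rates, but no strategy survives a quarter of its answers being wrong. Pairing the primers is asymptotically free without errors, yet it lowers the tolerable error rate.

Our methods also handle prior information. Every family $\mathcal F$ of at least two Hamiltonian cycles, or of at least two perfect matchings, satisfies $Q(\mathcal F,e)=\Theta(\log|\mathcal F|+e)$ with absolute constants.

Without errors, the bound of [13] was sharpened to $(1+o(1))n\log n$ in [6], and general graphs were treated in [2]. The error-tolerant designs for hidden graphs known to us [7, 10] work for all graphs with at most a given number of edges. By Proposition 1 below, any such method for $n$ edges pays at least $n-1$ queries per lie. A survey of searching and sorting with lies is given in [8].

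Weighting the candidates exponentially by their numbers of lies and then splitting the weight is a standard idea [9, 11, 16, 17]. The difficulty here is that an even split may not exist, and the adversary can return to such positions repeatedly. We prove splitting lemmas for cycles and matchings, in the spirit of the Kahn–Saks theorem for linear extensions [14]. We then use a potential with two exponential scales, under which the uneven splits do not affect the leading term.

## 2 Balanced Families

We adjoin to $\mathcal F$ a formal element $*$ that is hit by every set, including the empty set. For a probability distribution $\pi$ on $\mathcal F\cup\{*\}$, let $f(S)$ be the total mass hit by $S$. The function $f$ is monotone.

If $S$ hits a graph through an edge $uv$, then deleting any vertex other than $u,v$ preserves the hit. Hence

$$\sum_{v\in S}\bigl(f(S)-f(S-v)\bigr)\le2f(S).\tag{1}$$

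**Definition 1** *Let $0<\theta\le1/3$. A distribution $\pi$ on $\mathcal F\cup\{*\}$ is $\theta$-admissible if $\pi(*)\le2/3$ and one of the following holds:*

*(a) $\pi(H)\le\theta$ for all $H\in\mathcal F$;*

*(b) $\pi(H_0)=\theta$ for some $H_0\in\mathcal F$.*

*A set $S$ splits $\pi$ if $\theta\le f(S)\le1-\theta$. The family $\mathcal F$ is $\theta$-balanced if every $\theta$-admissible distribution is split by some set.*

Subfamilies of a $\theta$-balanced family are $\theta$-balanced.

The next lemma offers a choice between two kinds of query. The first is an almost even split. The second may be uneven, but it is answered "yes" by almost all the mass carried by graphs of very small probability.

**Lemma 1** *For every $d$ and $0<\varepsilon\le1/20$ there is $C\ge\log(1/\varepsilon)$ with the following property. Let $\mathcal F$ be a $\theta$-balanced family of graphs on $n$ vertices with degrees at most $d$, where $\theta\ge\varepsilon$. Let $\pi$ be $\theta$-admissible with $\pi(*)=0$. Call $H$ light if $\pi(H)\le2^{-Cn}$. Then some set $S$ satisfies one of the following:*

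*(i) $|f(S)-1/2|\le\varepsilon$;*

*(ii) $\theta-2\varepsilon\le f(S)\le1-\theta+2\varepsilon$, and the light graphs not hit by $S$ have total mass at most $3\varepsilon$.*

**Proof:** Assume that no set satisfies (i). Let $G$ consist of the pairs $uv$ with $f(\{u,v\})\ge\varepsilon^2$. Its degrees are at most $D=\lfloor d/\varepsilon^2\rfloor$.

*Step 1: every $G$-independent set has $f<1/2$.* Otherwise take a minimal counterexample $S$. Since (i) fails, $f(S)>1/2+\varepsilon$ and $f(S-v)<1/2-\varepsilon$ for all $v\in S$. By (1), $|S|<1/\varepsilon$. But then $f(S)\le\binom{|S|}2\varepsilon^2<1/2$, a contradiction.

*Step 2: a sparse random set.* Given an integer $K\ge0$, mark the vertices independently with probability $\lambda=\varepsilon/(2(K+D+1))$. Let $X$ be the set of marked vertices with no marked $G$-neighbor. Then $X$ is $G$-independent.

An edge of $H\setminus G$ lies in $X$ with probability at least $\lambda^2(1-\lambda)^{2D}$. This event depends on at most $2(D+1)$ marks, and each mark affects at most $d(D+1)$ edges of $H$. Thus at least $|H\setminus G|/(2d(D+1)^2)$ of these events are mutually independent. Consequently there is $J(K)>K$, depending only on $K,d,\varepsilon$, such that $X$ hits $H$ with probability at least $1-\varepsilon$ whenever $|H\setminus G|>J(K)$.

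*Step 3: choosing $K$.* Put $K_0=0$ and $K_{i+1}=J(K_i)$. For some $i<\lceil1/\varepsilon\rceil$, the graphs with $K_i<|H\setminus G|\le K_{i+1}$ have mass at most $\varepsilon$. Fix $K=K_i$. Call $H$ *near* if $|H\setminus G|\le K$, and *far* if $|H\setminus G|>J(K)$.

Let $w$ be the mass of the graphs that are not near. Steps 1 and 2 give $(w-\varepsilon)(1-\varepsilon)\le\mathbb Ef(X)<1/2$, so $w<2/3$. Move this mass to $*$. The resulting distribution $\pi'$ is admissible. Indeed, condition (a) is preserved, and in case (b) we have $H_0\subseteq G$, so $H_0$ is near. Let $S_0$ split $\pi'$.

*Step 4: the query.* Let $N_G(X)$ be the set of $G$-neighbors of $X$, and put
$$S=(S_0\setminus N_G(X))\cup X.$$
A far graph is hit by $S$ with probability at least $1-\varepsilon$. Now let $H$ be near.

- If $S_0$ contains an edge of $H$, this edge stays in $S$ unless a $G$-neighbor of one of its ends is marked. That has probability at most $2D\lambda\le\varepsilon$.
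- If $S_0$ is $H$-independent, any edge of $H$ in $S$ has an end in $X$, and therefore lies outside $G$. Such an edge exists with probability at most $2K\lambda\le\varepsilon$.

The graphs that are neither near nor far have mass at most $\varepsilon$. So we can fix $X$ such that, outside a set of graphs of mass at most $2\varepsilon$, near graphs answer $S$ as they answer $S_0$ and all other graphs are hit. This gives the bounds on $f(S)$.

There are at most $2^{Dn}n^{2K}\le2^{(D+2K)n}$ near graphs. With $C=D+2K_{\lceil1/\varepsilon\rceil}+\log(1/\varepsilon)$, the light ones among them have mass at most $\varepsilon$. This proves (ii). □

We now describe the algorithm. For $0<\tau<1/2$ define

$$s(\tau)=\frac{\log((1-\tau)/\tau)}{\log(2-2\tau)}.$$

With $x=1-2\tau$ we have $s(\tau)-1=-\ln(1-x)/\ln(1+x)$, so $s$ is decreasing in $\tau$.

Let $\mathcal F$ be a $\theta$-balanced family of $N\ge2$ graphs with degrees at most $d$. Fix $\delta>0$, and fix $\tau$ with $s=s(\tau)\ge1/\theta$. Put

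$$\beta=\frac{\tau}{1-\tau},\qquad\varphi(p)=\log_\beta(1-p+\beta p),\qquad\Lambda=\varphi'(1).$$

The function $\varphi$ is increasing and convex on $[0,1]$, with $\varphi(0)=0$, $\varphi(1/2)=1/s$ and $\varphi(1)=1$. In particular $\Lambda\ge1$. Choose positive numbers $\varepsilon\le\min(1/20,1/s)$ and $\eta<\min(1,\ln(1/\beta))$ so small that

$$(1-\eta)(1/s-5\Lambda\varepsilon)\ge\frac1{(1+\delta)s}.\tag{2}$$

Take $C$ from Lemma 1. Put $\kappa=\eta/\ln(1/\beta)<1$, and define $b=O(n)$ by $\exp(-\eta b)=\kappa2^{-Cn}$.

Let $\ell(H)$ be the number of answers so far that contradict $H$. The family is divided into a *list* and a *crowd*, and no graph is ever discarded. Each graph in the list is a *player*. The whole crowd, if nonempty, is one further player. The weights of the players are

$$w(H)=\exp(-\eta(\ell(H)+b)),\qquad w(\text{crowd})=Z^\kappa,\quad\text{where }Z=\sum_{H\in\text{crowd}}\beta^{\ell(H)}.$$

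For $H_0$ in the list, let $W(H_0)>0$ be the total weight of the other players. Define the potential

$$\Phi=\min_{H_0\in\text{list},\ 0<t\le1}\ t^{-\theta}\bigl(t\,w(H_0)+W(H_0)\bigr).\tag{3}$$

If the list is empty, put $\Phi=Z^\kappa$.

Fix a minimizing pair $(H_0,t)$, multiply the weight of $H_0$ by $t$, and normalize the weights to have sum one. Call the resulting numbers the *shares* of the players. If the list is empty, the crowd has share one. Dividing the share of the crowd among its members in proportion to $\beta^{\ell(H)}$ gives a distribution $\pi$ on $\mathcal F$.

```
SEARCH(F, e)
1  put all graphs of F in the crowd
2  while at least two graphs have ℓ(H) ≤ e do
3      while some H in the crowd has β^ℓ(H) > 2^(−Cn)·Z do
4          move H to the list
5      compute π
6      query the set given by Lemma 1 and update ℓ
7  return the graph with ℓ(H) ≤ e
```

**Lemma 2** *Line 4 does not increase $\Phi$. The distribution computed in line 5 is $\theta$-admissible. Whatever the answer, line 6 multiplies $\Phi$ by at most $\exp(-\eta/((1+\delta)s))$.*

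**Proof:** *Line 4.* Let $\mu=\beta^{\ell(H)}/Z>2^{-Cn}$. Since $\beta^\kappa=\exp(-\eta)$, the move replaces the weight $Z^\kappa$ by a total weight

$$Z^\kappa\bigl((1-\mu)^\kappa+\kappa2^{-Cn}\mu^\kappa\bigr)\le Z^\kappa(1-\kappa\mu+\kappa2^{-Cn})\le Z^\kappa.$$

So $\Phi$ does not increase.

*Line 5.* All members of the crowd are now light, and in particular have probability at most $\varepsilon\le\theta$.

If the minimum in (3) is taken at $t<1$, the derivative in $t$ vanishes there. This gives $(1-\theta)t\,w(H_0)=\theta W(H_0)$, that is, $\pi(H_0)=\theta$.

If it is taken at $t=1$, then $(H,1)$ is a minimizer for every $H$ in the list. The derivative at $t=1$ is then nonpositive, which gives $\pi(H)\le\theta$. In both cases $\pi$ is admissible.

*Line 6.* Let $c_i$ be the share of player $i$, and $p_i$ the fraction of this share contradicted by the answer. For a graph in the list, $p_i$ is $0$ or $1$. The weight of every player is multiplied by $\exp(-\eta\varphi(p_i))$. Put

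$$m=\sum_ic_ip_i,\qquad\Delta=\sum_ic_i\varphi(p_i).$$

Here $m$ equals $f(S)$ or $1-f(S)$. Evaluating (3) at the old pair $(H_0,t)$, we get

$$\frac{\Phi_{\rm new}}{\Phi}\le\sum_ic_i\exp(-\eta\varphi(p_i))\le1-\eta(1-\eta)\Delta\le\exp(-\eta(1-\eta)\Delta).\tag{4}$$

In case (i) of Lemma 1, convexity gives $\Delta\ge\varphi(m)\ge1/s-\Lambda\varepsilon$.

In case (ii), let $c,p$ be the values of $c_i,p_i$ for the crowd, with $c=0$ if it is empty. Then $\Delta=m-c(p-\varphi(p))$. If the answer is "yes", then $cp\le3\varepsilon$. If it is "no", then $c(1-p)\le3\varepsilon$, and $p-\varphi(p)\le1-\varphi(p)\le\Lambda(1-p)$. Either way,

$$\Delta\ge\theta-2\varepsilon-3\Lambda\varepsilon\ge1/s-5\Lambda\varepsilon.$$

The claim follows from (2) and (4). □

**Theorem 2** *Let $\mathcal F$ be a $\theta$-balanced family of $N\ge2$ graphs on $n$ vertices with degrees at most $d$.*

*(a) If $0<\tau<1/2$, $s(\tau)\ge1/\theta$ and $\delta>0$, then for all $e$,*
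$$Q(\mathcal F,e)\le(1+\delta)\left(\frac{\log N}{\log(2-2\tau)}+s(\tau)\,e\right)+O_{d,\tau,\delta}(n).$$

*(b) For all $e$, with an absolute implied constant,*
$$Q(\mathcal F,e)\le\frac1\theta\left(e+O\bigl(\sqrt{e\log N}+\log N\bigr)\right).$$

**Proof:** (a) Initially $\Phi=N^\kappa$. Suppose that two graphs still have $\ell\le e$ after $q$ queries. One of them is not the minimizing $H_0$, and the player containing it has weight at least $\exp(-\eta(e+b))$. Hence $\Phi\ge\exp(-\eta(e+b))$. By Lemma 2,

$$q\le(1+\delta)\,s\left(\frac{\ln N}{\ln(1/\beta)}+e+b\right),$$

which gives the stated bound.

(b) Put all graphs in the list from the start, take $b=0$ and any $0<\eta<1$, and always query a set that splits $\pi$. Then $\Phi\le N$ initially, and (4) holds with $\Delta\ge\theta$. As above, two candidates can survive $q$ queries only if $(1-\eta)\theta q\le e+(\ln N)/\eta$. Take $\eta=\min(1/2,\sqrt{(\ln N)/e})$. □

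**Corollary 1** *Let $\mathcal F_n$ be $\theta_n$-balanced families of graphs on $O(n)$ vertices with uniformly bounded degrees, and suppose $\log|\mathcal F_n|/n\to\infty$. Fix $\tau,\tau_1\in(0,1/2)$ such that $\tau s(\tau_1)<1$ and $s(\tau_1)\ge1/\theta_n$ for large $n$. Then*

$$q(\mathcal F_n,\tau)\le\frac{(1+o(1))\log|\mathcal F_n|}{(1-\tau s(\tau_1))\log(2-2\tau_1)}.$$

*For $\tau_1=\tau$ the denominator equals $1-h(\tau)$.*

**Proof:** Apply Theorem 2(a) with parameter $\tau_1$ and $e=\lfloor\tau q\rfloor$, solve for $q$, and let $\delta$ tend to $0$. □

## 3 Paired-primer Model

We begin with lower bounds. The first shows that circularity matters.

**Proposition 1** *Identifying a hidden Hamiltonian path of $K_n$, $n\ge3$, despite $e$ lies requires at least $(n-1)(e+1)$ queries.*

**Proof:** Fix a Hamiltonian cycle and answer according to it. Consider the $n$ paths obtained by deleting one of its edges. Each answer contradicts at most one of them, and all but one must be contradicted $e+1$ times. □

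For cycles, the adversary uses a map that is hard to distinguish from its small modifications.

**Lemma 3** *Let $H_0\in\mathcal F$, and let $H_1$ be a random member of $\mathcal F\setminus\{H_0\}$. If every query distinguishes $H_1$ from $H_0$ with probability at most $\gamma$, then $Q(\mathcal F,e)>(1+1/\gamma)e$.*

**Proof:** Answer the first $\lfloor e/\gamma\rfloor$ queries according to $H_0$. By averaging, some value of $H_1$ is contradicted at most $e$ times. Answer the next $e$ queries according to this $H_1$. Both graphs remain possible. □

**Definition 2** *Let $g_n$ be the largest $g$ for which some random independent set of the cycle $C_n$ contains each nonadjacent pair with probability at least $g$. Put $\sigma_n=1+1/(2g_n)$.*

Thus $1/g_n$ is the fractional number of cliques needed to cover the edges of the complement of $C_n$. The integer version was studied in [5]. In Appendix 1 we show that for $n\ge9$,

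$$\frac1n\le\frac{1-2/n}{4+\sqrt5}\le g_n\le\frac16.\tag{5}$$

Hence $4\le\sigma_n\le3+\sqrt5/2+o(1)$, and $\sigma_n<4.12$ for large $n$.

**Lemma 4** *For $n\ge9$, $Q(\mathcal H_n,e)>\sigma_ne$.*

**Proof:** Let $H_0$ be the standard cycle on $\mathbb Z_n$. By the minimax theorem there is a random nonadjacent pair $\{i,j\}$ that lies in each independent set with probability at most $g_n$. By averaging, we may take its distribution to be invariant under rotations.

Obtain $H_1$ by replacing the edges $\{i,i+1\},\{j,j+1\}$ with $\{i,j\},\{i+1,j+1\}$. This is again a Hamiltonian cycle.

An $H_0$-independent set hits $H_1$ with probability at most $2g_n$. A set containing an edge of $H_0$ can fail to hit $H_1$ only if that edge was removed, which has probability $2/n\le2g_n$. Apply Lemma 3 with $\gamma=2g_n$. □

To match this bound we prove that $\mathcal H_n$ is $1/\sigma_n$-balanced. The first two steps apply to all regular graphs.

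**Lemma 5** *Let $L$ have degrees at most $d$, and let a random $L$-independent set $S$ contain each pair outside $L$ with probability at least $g$. Then $S$ hits every $d$-regular graph $H\not\supseteq L$ with probability at least $2g$.*

**Proof:** Take $uv\in L\setminus H$. Each of $u$ and $v$ lies on an edge of $H\setminus L$. The set $S$ never contains both of these edges, because it never contains both $u$ and $v$. □

**Lemma 6** *Let $\mathcal F$ be a family of $d$-regular graphs, where $d\ge2$, and let $\theta\le1/(d+2)$. Suppose that for every $H_0\in\mathcal F$ some random $H_0$-independent set hits each other member with probability at least $\theta/(1-\theta)$. If a $\theta$-admissible $\pi$ is split by no set, then there is a graph $L$ such that:*

1. *every $L$-independent set has $f<\theta$;*
2. *any $d+1$ edges of $L$ lie in a common member of $\mathcal F$, so $L$ has degrees at most $d$;*
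3. *no member of $\mathcal F$ contains $L$.*

**Proof:** By averaging, the hypothesis gives:

$$\text{if }\pi(H_0)\le\theta,\text{ then some }H_0\text{-independent set has }f\ge\theta.\tag{6}$$

If $\pi(H_0)=\theta$, this set also has $f\le1-\theta$ and splits $\pi$. So we are in case (a) of Definition 1.

Every set is either *small* ($f<\theta$) or *big* ($f>1-\theta$). The empty set is small, because $f(\emptyset)=\pi(*)\le2/3$. Let $S$ be a minimal big set. As $\theta\le1/4$, each term on the left of (1) exceeds $f(S)-\theta>\frac23f(S)$. So $|S|=2$.

Let $L$ be the set of big pairs. Then property 1 holds. The members of $\mathcal F$ that miss at least one of $d+1$ given edges of $L$ have mass less than $(d+1)\theta\le1-\theta<1-\pi(*)$. This gives property 2. Finally, $L\subseteq H_0$ would make property 1 contradict (6). □

**Lemma 7** *For $n\ge9$ the family $\mathcal H_n$ is $1/\sigma_n$-balanced.*

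**Proof:** Put $\theta=1/\sigma_n\le1/4$, so that $\theta/(1-\theta)=2g_n$. By Lemma 5 the hypothesis of Lemma 6 holds with $d=2$. Suppose that some admissible distribution cannot be split, and take $L$ from Lemma 6.

The graph $L$ has degrees at most two and no triangle. It extends to no Hamiltonian cycle, so one of its components is a cycle of length less than $n$. We construct a random $L$-independent set $S$ that hits every $H\in\mathcal H_n$ with probability at least $1/4$. This contradicts property 1.

Treat the components of $L$ independently. In a bipartite component, choose one of the two color classes uniformly; for an isolated vertex, one class is empty. In an odd cycle of length $k$, choose uniformly one of the $k$ rotations of a maximum independent set. A vertex is then chosen with probability $1/2$ or $(k-1)/(2k)$, respectively.

For distinct vertices $u,u'$ of an odd cycle, some rotation contains $u$ and not $u'$. Indeed, a set of size $(k-1)/2$ is fixed by no nontrivial rotation, since its size is coprime to $k$. So $S$ meets $\{u,u'\}$ with probability at least $(k+1)/(2k)$. For two vertices in different odd cycles this probability is at least $1-(3/5)^2$. Hence $S$ meets every pair of distinct vertices with probability at least $1/2$.

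If $L$ is bipartite, take an edge of $H$ joining two components. It lies in $S$ with probability $1/4$.

Otherwise let $Y$ be a shortest odd cycle of $L$. Its length satisfies $5\le k<n$. Every vertex is chosen with probability at least $\rho=(k-1)/(2k)$. Since $H$ is 2-connected, it has edges $u_1v_1,u_2v_2$ with $u_1\ne u_2$ in $Y$ and $v_1,v_2$ outside $Y$. We can take $v_1\ne v_2$ unless there is only one vertex outside $Y$, in which case that vertex is isolated in $L$. In both cases $S$ meets $\{v_1,v_2\}$ with probability at least $1/2$.

Let $x=\Pr(u_1\in S,\,u_2\notin S)=\Pr(u_2\in S,\,u_1\notin S)$, so $x\ge1/k$. Then $S$ hits $H$ with probability at least

$$2x\rho+\frac{\rho-x}2\ \ge\ \frac\rho2+\frac1k\left(2\rho-\frac12\right)=\frac14+\frac1{4k}-\frac1{k^2}\ \ge\ \frac14.\qquad□$$

**Theorem 3** *Let $n\ge9$.*

*(a) For all $e$,*
$$\sigma_ne<Q(\mathcal H_n,e)\le\sigma_ne+O\bigl(\sqrt{e\,n\log n}+n\log n\bigr).$$

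*(b) Every $\mathcal F\subseteq\mathcal H_n$ with $|\mathcal F|\ge2$ has $Q(\mathcal F,e)=\Theta(\log|\mathcal F|+e)$, with absolute constants.*

*(c) For fixed $0<\tau\le0.07$ and $n\to\infty$,*
$$q(\mathcal H_n,\tau)=(1+o(1))\frac{n\log n}{1-h(\tau)}.$$

**Proof:** The upper bounds in (a) and (b) follow from Lemma 7 and Theorem 2(b). The lower bound in (a) is Lemma 4. The one in (b) follows from $Q\ge\max(\log|\mathcal F|,2e+1)$.

For (c), note that $s(\tau)\ge s(0.07)>4.16>\sigma_n$ for large $n$. Apply Corollary 1 with $\tau_1=\tau$. The lower bound is Theorem 1. □

The same lemmas give the cost of a lie for regular graphs.

**Corollary 2** *Let $d\ge2$, and let $n\ge2(d+1)^2$ be a multiple of $d+1$. For the family $\mathcal F$ of all $d$-regular graphs on $n$ vertices,*
$$\lim_{e\to\infty}Q(\mathcal F,e)/e=1+(d+1)^2/2.$$

**Proof:** Let $L$ have degrees at most $d$. Give the vertices independent uniform labels in $[0,1]$, and let $S$ consist of the vertices whose label is smaller than those of all their neighbors. Given the labels $x,y$ of two nonadjacent vertices, both lie in $S$ with probability at least $(1-x)^d(1-y)^d$. So Lemma 5 applies with $g=(d+1)^{-2}$.

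This verifies the hypothesis of Lemma 6 for $\theta=2g/(1+2g)\le1/(d+2)$. It also shows that the three properties in that lemma cannot hold together. Thus $\mathcal F$ is $\theta$-balanced, and Theorem 2(b) gives the upper bound.

For the lower bound, let $H_0$ be a disjoint union of cliques $K_{d+1}$. Choose random oriented edges $uv,u'v'$ in two distinct random cliques, and replace them by $uu',vv'$. An $H_0$-independent set detects the change with probability at most $2g$. Any other set detects it with probability at most $4/(dn)\le2g$. Apply Lemma 3. □

## 4 Individual-primer Model

By Theorem 1, no type of question can bring the cost of a lie below three. Individual primers reach this value because of the following lemma, proved in Appendix 2.

**Lemma 8** *The family of all perfect matchings on $2n$ points is $1/3$-balanced.*

In particular, for every family of at least two perfect matchings, some query is answered "yes" by between one third and two thirds of its members. For three or more matchings, apply the lemma to the uniform distribution; for two, query an edge that belongs to only one. Any family of three matchings shows that the constant is best possible.

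**Theorem 4** *Let $\mathcal F_n$ be a family of at least three perfect matchings on $2n$ points.*

*(a) For all $e$,*
$$3e\le Q(\mathcal F_n,e)\le3e+O\bigl(\sqrt{e\log|\mathcal F_n|}+\log|\mathcal F_n|\bigr).$$

*(b) If $\log|\mathcal F_n|/n\to\infty$, then for every fixed $0<\tau<1/3$,*
$$q(\mathcal F_n,\tau)=(1+o(1))\frac{\log|\mathcal F_n|}{R(\tau)}.$$

*In particular, $q(\mathcal M_n,\tau)=(1+o(1))\,n\log n/R(\tau)$.*

**Proof:** The lower bounds are given by Theorem 1. The upper bound in (a) follows from Lemma 8 and Theorem 2(b).

For (b), put $\phi=(1+\sqrt5)/2$. Then $2-2\tau_B=\phi$ and $(1-\tau_B)/\tau_B=\phi^3$, so $s(\tau_B)=3$. Apply Corollary 1 with $\tau_1=\min(\tau,\tau_B)$. The denominator there is exactly $R(\tau)$. □

## 5 Practical Aspects

SEARCH keeps a counter for every possible map, so it takes exponential time. We now show that the order of magnitude $n\log n+e$ can be reached efficiently in the paired-primer model. The algorithm maintains a graph $L$ of presumed edges, with degrees at most two, and repeatedly looks for a true edge outside $L$.

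Put $m=\lceil900\ln n\rceil$. Given $L$, we first construct $L$-independent sets $S_1,\dots,S_m$ such that every pair outside $L$ lies in at least $m/128$ of them.

To form one set, mark the vertices by fair coins and keep the marked vertices with no marked neighbor. A pair outside $L$ is kept with probability at least $1/64$. If $A_{uv}$ counts the sets containing $uv$, then

$$\mathbb E\sum_{uv\notin L}2^{-A_{uv}}\le n^2(1-1/128)^m<2^{-m/128}.$$

Membership of a pair in one set depends on at most six coins. The method of conditional expectations therefore finds suitable sets in polynomial time.

Next we define a tree whose root has children $S_1,\dots,S_m$. A set with at least three elements is divided into three nearly equal parts, and its children are the three unions of two parts. A smaller set has one child, a copy of itself. Every set that hits the hidden cycle $H$ has a child that hits $H$. For some $r=O(\log n)$, all sets at depth at least $r$ have at most two elements.

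We walk on this tree with backtracking, an idea taken from [12].

```
FIND(L)
1  start at the root
2  while the depth is less than r + m do
3      if at the root then
4          if all sets S_i have been tried then report "none"
5          query the next S_i; if the answer is yes, move to it
6      else query all children of the current node
7          if one answers yes, move to it; otherwise move to the parent
8  report the current set
```

A report ends the call. It is *correct* if it is an edge of $H$, or if it is "none" and $L=H$. A reported pair is never in $L$.

**Lemma 9** *A call of FIND that receives $\ell$ lies makes $O(\log n+\ell)$ queries. If its report is incorrect, then $\ell\ge m/128$.*

**Proof:** Moving down into an $H$-independent set requires a lie, and so does moving up from a set that hits $H$. An upward move from an $H$-independent set can be charged to the downward move that entered it. So there are at most $\ell$ upward moves and at most $r+m+\ell$ downward moves. There are also at most $m+1$ steps at the root, and each step makes at most three queries.

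If the reported set is not an edge of $H$, each of the last $m$ nodes on its path was entered through a lie. If "none" is reported and $L\ne H$, then $H$ has an edge outside $L$, so at least $m/128$ of the sets $S_i$ hit $H$. Each of these was either rejected in line 5 or left by an upward move, and both require a lie. □

```
RECONSTRUCT(n, e)
1  L := ∅;  B := 128e/m
2  repeat
3      call FIND(L)
4      if a pair is reported then
5          add it to L
6          if some vertex has degree 3, delete the three edges at one such vertex
7  until "none" has been reported more than B times in total for the current L
8  return L
```

**Theorem 5** *RECONSTRUCT finds the hidden Hamiltonian cycle despite $e$ lies, using $O(n\log n+e)$ queries and time polynomial in $n$ and $e$.*

**Proof:** By Lemma 9 at most $B$ reports are incorrect, so the output is $H$.

False edges are inserted at most $B$ times. Each deletion in line 6 removes at least one false edge and at most two true ones. Hence true edges are inserted at most $n+2B$ times. There are at most $B+1$ correct reports of "none". So FIND is called at most $n+4B+1$ times, and the number of queries is $O((n+B)\log n+e)=O(n\log n+e)$. □

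Several questions remain open. We do not know whether the sharp constants can be attained in polynomial time. For paired primers we have determined the optimal number of queries at small error rates, and the limiting tolerable rate $1/\sigma_n$, but not the whole curve in between. Finally, our algorithms use large reactions, and it would be useful to know the optimal trade-off in the $k$-vertex model of [13].

## Appendix 1

We prove (5). Its first inequality holds because $n-2\ge7>4+\sqrt5$.

*Lower bound.* Let $p=(\sqrt5-1)/2$, so that $p+p^2=1$. Consider the stationary renewal process on $\mathbb Z$ whose gaps are $2$ with probability $p$ and $3$ with probability $p^2$. Its density is $1/(2+p^2)$.

Let $u_k$ be the probability that it contains $k$, given that it contains $0$. Then $u_2=p$ and $u_3=u_4=p^2$. For $k\ge5$ we have $u_k=pu_{k-2}+p^2u_{k-3}$. By induction $u_k\ge p^2$ for all $k\ge2$. So every pair at distance at least two is covered with probability at least

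$$\frac{p^2}{2+p^2}=\frac1{4+\sqrt5}.$$

Now delete a uniformly random vertex of $C_n$ and run the process on the remaining path. A given pair avoids the deleted vertex with probability $1-2/n$, which gives the bound.

*Upper bound.* Let $S$ be an independent set of $C_n$. Let $n_a$ count its cyclic gaps of length $a$, and let $n_{ab}$ count the gaps of length $a$ followed by a gap of length $b$. Let $A_k$ be the number of $i$ with $i,i+k\in S$. Then

$$A_3=n_3,\qquad A_4=n_{22}+n_4,\qquad A_5=n_{23}+n_{32}+n_5.$$

Both $n_{22}+n_{23}$ and $n_{22}+n_{32}$ are at most $n_2$. Therefore

$$3A_3+2A_4+A_5\le2n_2+3n_3+2n_4+n_5\le n.$$

For an optimal random set, each of $A_3,A_4,A_5$ has expectation at least $ng_n$. Hence $6g_n\le1$. □

## Appendix 2

**Proof of Lemma 8:** A set of more than $n$ points hits every perfect matching. A set of exactly $n$ points fails to hit a perfect matching if and only if it contains exactly one end of each edge. In particular, such a set and its complement have the same value of $f$.

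A *transversal* of a matching $M$ consists of one end of each of its edges. We use the following observation.

(T) *Let $U$ be the set of points not covered by $M$. Let $Z\subseteq U$ have size $|U|/2$, and let $X$ be a uniformly random transversal of $M$. Then $Z\cup X$ hits each perfect matching $H\not\supseteq M$ with probability at least $1/2$.*

Indeed, $H$ has an edge $uv\notin M$ with $u$ covered by $M$. The $n$-point set $Z\cup X$ contains exactly one of $u,v$ with probability $1/2$.

Suppose that a $1/3$-admissible distribution $\pi$ is split by no set. If $\pi(H_0)\le1/3$, then by (T) some transversal of $H_0$ has $f\ge\frac23\cdot\frac12=\frac13$. When $\pi(H_0)=1/3$ this transversal splits $\pi$. So we are in case (a) of Definition 1.

Call a set *small* if $f<1/3$ and *big* if $f>2/3$. Put $w=\pi(*)=f(\emptyset)$, so $w<1/3$. Let $p_{uv}$ be the mass of the matchings containing $uv$. For $|S|\le3$ we have $f(S)=w+\sum_{uv\subseteq S}p_{uv}$.

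*Step 1: minimal big sets.* For a minimal big set $S$, each term on the left of (1) exceeds $f(S)-1/3>f(S)/2$. So $S$ is a pair or a triple.

The matchings that miss a given big pair have mass less than $1/3$. Two big pairs cannot share a point, since this would give $1-w<2/3$. Thus the big pairs form a matching $M$. Let $U$ be the set of points it does not cover.

In a minimal big triple $uvz$ the pair $vz$ is small, so

$$p_{uv}+p_{uz}>1/3.\tag{7}$$

Hence $u$ cannot lie on an edge of $M$, and all minimal big triples lie in $U$.

It follows that if $Z\subseteq U$ is small and $X$ is a transversal of $M$, then $Z\cup X$ is small. In particular $|Z|\le|U|/2$. The set $U$ is nonempty, since otherwise $M$ would be a perfect matching with only small transversals. Therefore $U$ is big and contains a big triple.

*Step 2: the set $U$ has four or six points.* For a pair $ab\subseteq U$ put $\xi_{ab}=1/3-w-p_{ab}>0$. If $abc$ is big, then

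$$p_{ac}+p_{bc}>1/3+\xi_{ab}.\tag{8}$$

The sum of $p_{ac}+p_{bc}$ over all $c\ne a,b$ is $2(1-w-p_{ab})=4/3+2\xi_{ab}$. So every pair of $U$ lies in at most three big triples.

Choose $ab\subseteq U$ with $p_{ab}$ maximal, and write $\xi=\xi_{ab}$. A big triple exists in $U$, so $w+3p_{ab}>2/3$. This gives $\xi<1/9$. Put

$$B=\{c\in U\setminus\{a,b\}:abc\text{ is big}\},\qquad A=U\setminus B,\qquad Y=A\setminus\{a,b\}.$$

We claim that $A$ is small. For $y\in Y$ the triple $aby$ is small, so $p_{ay}+p_{by}<\xi$. By (7), the triples $ayy'$ and $byy'$ with $y,y'\in Y$ are then small as well. Hence $\{a,b,y,y'\}$ is small, and the matchings that contain $yy'$ but not $ab$ have mass less than $\xi$. A triple inside $Y$ therefore has $f<w+p_{ab}+3\xi=1/3+2\xi<2/3$, and so is small. This proves the claim.

By Step 1, $2\le|A|\le|B|\le3$. Since $|U|$ is even, $|A|=|B|\in\{2,3\}$.

*Step 3: crossing matchings.* Call a perfect matching *crossing* if it contains $M$ and matches $A$ with $B$. Let $\lambda$ be the total mass of the crossing matchings.

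Take a random transversal $X$ of $M$. The small set $A\cup X$ always hits $*$ and the matchings containing $ab$, whose total mass is $1/3-\xi$. It hits every other noncrossing matching $H$ with probability at least $1/2$. This follows from (T) if $H\not\supseteq M$; otherwise $H$ has an edge inside $A$. Thus

$$\frac13>\frac13-\xi+\frac12\left(\frac23+\xi-\lambda\right),\qquad\text{so}\qquad\lambda>\frac23-\xi>\frac59.\tag{9}$$

If $|A|=2$, there are two crossing matchings, each of mass at most $p_{ab}\le1/3-\xi$. This contradicts (9).

*Step 4: the case $A=\{a,b,y\}$.* If a triple $Z\subseteq U$ is small, so is $U\setminus Z$, because $Z\cup X$ and its complement have the same value of $f$. Each pair of $U$ lies in four triples of $U$, so by Step 2 it lies in a small one.

Consider the array $A\times B$, and mark the cell $(u,v)$ if $A-u+v$ is small. Equivalently, $B-v+u$ is small. Every triple of $U$ that meets both $A$ and $B$ has one of these two forms. Since every pair between $A$ and $B$ lies in a small triple, every cell has a marked cell, other than itself, in its row or its column.

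Row $y$ has no mark, because $abv$ is big for each $v\in B$. Looking at the cells of this row, we see that every column has a mark.

No column $v$ has two marks. Otherwise, writing $B-v=\{v',v''\}$, both $av'v''$ and $bv'v''$ would be small. But (8) gives $p_{av'}+p_{av''}+p_{bv'}+p_{bv''}>2/3$.

So there are exactly three marks, one in each column. None of them is alone in its row, and hence all three lie in one row $u$. Every crossing matching is hit by two of the three small sets $A-u+v$, $v\in B$, namely those in which $v$ is not the partner of $u$. Therefore $2\lambda<1$, contradicting (9). □
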